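# Undecidability of Correlation-Guided Feature Search in Gaussian Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian logic ranks a relational feature by the correlation between the class label and the average of the numbers that the feature reads. For a tree-like feature this score is computable in polynomial time. We show that the best attainable score cannot be approximated by any algorithm within an additive constant below 1/2. This holds for three examples on one fixed undirected network, and for features that are forests of depth two or forests of binary trees. For examples that share a network and forests that read numbers at their roots, all three thresholds are exact: with two examples, depth one, or one child per vertex, the optimum is computable to any precision. If the network may vary and contain unmeasured vertices, the lower bound holds even for one connected feature of depth three that reads one number.

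**Keywords:** Statistical Relational Learning, Structure Search, Homomorphism Counts, Undecidability

## 1 Introduction

A relational learner has to evaluate features and it has to find good ones. Kuželka, Szabóová, Holec and Železný [9] introduced Gaussian logic for domains with numerical data, and showed that the mean vector and covariance matrix of a tree-like feature can be computed in polynomial time. To construct gene sets, they enumerate many such features and rank them by their correlation with the class label. It is natural to ask whether the enumeration can be replaced by a search with a guarantee, at least when the depth or the branching of the features is limited. In this paper we show that it cannot, whatever the running time, already at depth two and already at branching two. No algorithm distinguishes training sets on which such features approach correlation 1 from those on which every conjunctive feature has correlation at most $\varepsilon$.

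The score depends on numbers of homomorphisms from trees into a given network. *Equalities* between such numbers are well understood. Two graphs have the same counts from all trees exactly when colour refinement does not distinguish them [5, 6]. For patterns of bounded treewidth, a smallest distinguishing pattern has at most exponential size by a result of Seppelt, and Lichter and Vinall-Smeeth proved an almost matching lower bound (see [10] for both). Equality is undecidable over a specially constructed class of bounded treewidth [3]. Our construction shows that *inequality* between the counts of two given graphs is undecidable over trees of depth two, and over trees of maximum degree three.

Two lines of earlier work are close to our method. The first concerns probabilistic automata, whose best acceptance probability cannot be computed or approximated [4, 12]. In relational terms those results use arbitrarily long chains of several directed relations, whereas we have one symmetric relation and may have only two levels. The second reduces Hilbert's tenth problem to homomorphism inequalities in which the patterns are given and the target graph is quantified [7, 8]; bag containment of single queries was also recently shown undecidable [13]. In structure search the target is given and the pattern is quantified. We borrow the idea of recovering integers from ratios of power sums from [1, 2]. Those reductions use exact power sums of a separate vector for each unknown. We need to recover all unknowns from approximate power sums of a single multiset.

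## 2 A Framework for Feature Search

In this section, we state the search problem of [9, Section 6] for one symmetric relation. A *network* $G$ is a finite simple graph without isolated vertices, together with a non-empty set of *measured* vertices. It is described by atoms $rel(u,v)$ and $rel(v,u)$ for every edge and an atom $g(v,r_v)$ for every measured vertex. A *training set* $E$ consists of $m$ examples on the same network. Example $i$ has a rational value $\theta_i(v)$ at every measured vertex and a label $\ell_i=\pm1$. Both labels are assumed to occur.

A *conjunctive feature* is given by a finite simple graph $F$ and vertices $x_1,\dots,x_q$, $q\ge1$, which it *reads*:

$$\varphi=\bigwedge_{uv\in E(F)} rel(X_u,X_v)\ \wedge\ \bigwedge_{l=1}^q g(X_{x_l},R_l).$$

Its groundings are the homomorphisms $\sigma:F\to G$ that send every $x_l$ to a measured vertex. Choose an example $i$ and a grounding $\sigma$ uniformly and independently, and put

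$$Y=\frac1q\sum_{l=1}^q\theta_i(\sigma(x_l)),\qquad \mathrm{score}(\varphi)=|\mathrm{Corr}(Y,\ell_i)|.$$

The score is 0 if there is no grounding or $Y$ is constant. The pooled covariance matrix of [9, Eq. 4] is the covariance matrix of this experiment, so this is the number by which features are ranked there.

For $h,b\in\{1,2,\dots,\infty\}$, let $\mathcal T(h,b)$ be the class of finite rooted trees of depth at most $h$ in which every vertex has at most $b$ children. Depth is counted in edges. Let $\mathcal F(h,b)$ consist of the features whose graph is a disjoint union of such trees and which read exactly the roots. These features are tree-like in the sense of [9, Definition 1]. We study

$$\mathrm{opt}_{h,b}(E)=\sup\{\mathrm{score}(\varphi):\varphi\in\mathcal F(h,b)\}.$$

We write $\hom(F,G)$ for the number of homomorphisms. For a rooted tree $T$, we write $n_T(v)$ for the number of homomorphisms that send the root to $v$.

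For example, let $G$ be a path on three measured vertices, with a positive example $(0,1,0)$ and a negative example $(0,-1,0)$. A star with $j$ leaves has $2^j+2$ groundings, and reading its centre gives the score $\sqrt{2^j/(2^j+2)}$. All stars with $j\geq1$ impose the same logical condition on the centre, but their scores differ. Thus a bound on depth does not make the search finite.

## 3 Estimation of Power Sums

This section shows how homomorphism counts can test whether a tree encodes a solution of a Diophantine equation. Turing machines are numbered by $\tau\in\mathbb N$ and run on the empty input. For a finite multiset $X$ of reals, let $S_t(X)=\sum_{x\in X}x^t$.

**Definition 1 (Tracking).** *A pair $(\delta,y)\in\mathbb R\times\mathbb R^M$ tracks $X$ if $|y_t-S_t(X)|\le|\delta y_t|$ for $t=1,\dots,M$.*

Every pair with $|\delta|\ge1$ tracks the empty multiset. The next two lemmas are proved in the Appendix.

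**Lemma 1.** *There are $M\ge2$ and polynomials $P,Q\in\mathbb Z[\tau,\delta,y_1,\dots,y_M]$, divisible by $y_2$ and non-negative whenever $\tau\in\mathbb N$, with the following properties.*

*(a) If machine $\tau$ does not halt and $(\delta,y)$ tracks some multiset, then $P\le Q$.*

*(b) If machine $\tau$ halts, there is a multiset $U$ of numbers $2^i$, $i\in\mathbb Z$, of odd size at least three, for which the following holds. For every $\gamma>0$ there is $\delta_0>0$ such that $Q<\gamma P$ whenever $|\delta|<\delta_0$ and $(\delta,y)$ tracks $xU$ for some $x>0$.*

We want to obtain $\delta$ and $y$ from homomorphism counts. A *counting function* is an integer linear combination of functions $\hom(\cdot,G)$, where each $G$ is connected and has an edge. We evaluate it on connected graphs only. There, $\hom(\cdot,G)$ is additive under disjoint unions of targets and multiplicative under their categorical products. Hence counting functions are closed under sums and products.

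A function on unrooted trees is *admissible* if it is a quotient of two counting functions whose denominator is positive on all trees. Admissible functions include the rational constants. They are closed under sums, products, and division by positive admissible functions.

**Lemma 2.** *Let $(K_{ss'})$ be a symmetric matrix of positive rationals, indexed by a finite set $I$. For $s\in I$, let $w_s(d)$ be a non-empty finite sum of terms $c\,a^d$ with $c,a$ positive rationals. Then the following function is admissible:*

$$T\mapsto\sum_{\sigma:V(T)\to I}\ \prod_{v\in V(T)}w_{\sigma(v)}(\deg v)\prod_{uv\in E(T)}K_{\sigma(u)\sigma(v)}.$$

In particular, taking $|I|=1$ shows that products $\prod_v w(\deg v)$ are admissible.

**Lemma 3.** *Let $\mathcal T$ be $\mathcal T(2,\infty)$ or $\mathcal T(\infty,2)$. There are admissible functions $\delta,y_1,\dots,y_M$ such that:*

*(a) for every tree $T$, whether in $\mathcal T$ or not, $(\delta(T),y(T))$ tracks some multiset;*

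*(b) for every multiset $U$ of numbers $2^i$, $i\in\mathbb Z$, of odd size at least three, there are trees $T_j\in\mathcal T$, for all large $j$, such that $(\delta(T_j),y(T_j))$ tracks $2^{-j}U$ and $\delta(T_j)\to0$.*

*Proof.* Both constructions use a multiset $X$ of numbers in $(0,1/2]$ whose power sums satisfy, for every $t\le M$,

$$y_t\ge S_t/3,\qquad\text{and}\qquad |y_t-S_t|\le100\,S_t^2\ \text{ if } S_t\le1. \tag{1}$$

Assume (1). If $900y_1<1$, then $S_t\le S_1\le3y_1<1$ and $100S_t^2\le900y_1y_t$, so $(900y_1,y)$ tracks $X$. Otherwise it tracks the empty multiset. For $X=2^{-j}U$, (1) also gives $y_1\to0$ as $j\to\infty$.

*Depth two.* For a finite multiset $J$ of non-negative integers, put

$$W_t(J)=\prod_{j\in J}(1+2^{-tj}),\qquad y_t=\frac{W_t}{W_{2t}}-1,\qquad\delta=900y_1. \tag{2}$$

Let $X=\{2^{-j}:j\in J,\ j>0\}$. The zeros of $J$ cancel in the quotient, so

$$y_t=\prod_{x\in X}(1+\zeta(x^t))-1,\qquad \zeta(u)=\frac{u-u^2}{1+u^2}.$$

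For $0<u\le1/2$ we have $\max(u/3,\,u-2u^2)\le\zeta(u)\le u$. Therefore

$$\max(S_t/3,\ S_t-2S_t^2)\le y_t\le\exp(S_t)-1.$$

Since $\exp(S)\le1+S+S^2$ on $[0,1]$, (1) follows.

For a tree, take $J=\{\deg v-1:v\in V(T)\}$. Each $W_t$ is positive and admissible by Lemma 2, so $y$ and $\delta$ are admissible. The estimate above proves (a) for trees with an edge. For the one-vertex tree the formulas give $y_1=-2/5$, so $|\delta|\ge1$.

For (b), take a star whose vertices are indexed by $U$. Attach new leaves until the vertex indexed by $u$ has degree $1+j-\log_2u$. The tree has depth two from the centre, and $X=2^{-j}U$.

*Binary trees.* Let $w_{+1}(d)=(2^{d-2}+2^{2-d})/2$ and $w_{-1}(d)=1$. Give the vertices of $T$ independent signs $\sigma_v=\pm1$ with probabilities proportional to $w_{\pm1}(\deg v)$. The mean $\eta(d)$ of a sign at degree $d$ lies in $[0,1]$, and

$$\eta(1)=\eta(3)=1/9,\qquad\eta(2)=0.$$

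The function $Z_t(T)=\mathbf E\prod_{uv\in E(T)}(1+2^{-t}\sigma_u\sigma_v)$ is a quotient of two functions from Lemma 2, so it is admissible. Expanding the product, as in the high-temperature expansion of the Ising model, gives

$$Z_t(T)=\sum_{A\subseteq E(T)}2^{-t|A|}\prod_{v\text{ of odd degree in }A}\eta(\deg v). \tag{3}$$

Put $y_t=81(Z_t-1)\ge0$ and $\delta=900y_1+\Gamma$, where

$$\Gamma(T)=\prod_v\big(4^{\deg v}+6\cdot2^{\deg v}\big)-\prod_v\big(4\cdot3^{\deg v}+4\big).$$

These functions are admissible. For $d\ge1$, the difference $4^d+6\cdot2^d-4\cdot3^d-4$ counts the surjections from a $d$-element set onto a four-element set. So if $T$ has a vertex of degree at least four, then $\Gamma\ge1$ and the empty multiset is tracked. It is also tracked for the one-vertex tree, where $y=0$.

In the remaining case all degrees are 1, 2 or 3, and $\Gamma=0$. The edges split into *threads*, that is, maximal paths whose inner vertices have degree two. Let $X$ contain the number $2^{-k}$ for every thread of length $k$. Since $\eta(2)=0$, only unions of threads contribute to (3). A single thread with number $x$ contributes $x^t/81$. A union of several threads contributes at most the product of their numbers $x^t$. Hence

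$$S_t\le y_t\le S_t+81(\exp(S_t)-1-S_t),$$

which implies (1) and proves (a).

For (b), write $|U|=2i+1$ and take a tree with $i$ vertices of degree three and $i+2$ leaves. It has $|U|$ edges. Index them by $U$, and replace the edge indexed by $u$ with a path of length $j-\log_2u$. Rooted at a leaf, this tree belongs to $\mathcal T(\infty,2)$, and $X=2^{-j}U$. □

## 4 Limits of Structure Search

We now turn $P$ into a signal that follows the label and $Q$ into noise that is uncorrelated with it. The first step expresses both through a fixed list of graphs.

**Lemma 4.** *Let $\mathcal T$ be $\mathcal T(2,\infty)$ or $\mathcal T(\infty,2)$. There are connected graphs $G_1,\dots,G_s$, each with an edge, and polynomials $\alpha_c,\beta_c\in\mathbb Z[\tau]$ such that*

$$P_\tau(F)=\sum_c\alpha_c(\tau)\hom(F,G_c),\qquad Q_\tau(F)=\sum_c\beta_c(\tau)\hom(F,G_c)$$

*have the following properties.*

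*(a) If machine $\tau$ does not halt, then $|P_\tau(F)|\le Q_\tau(F)$ for every connected graph $F$.*

*(b) If it halts, then for every $\gamma>0$ some $T\in\mathcal T$ has $0\le Q_\tau(T)<\gamma P_\tau(T)$.*

*Proof.* Substitute the functions of Lemma 3 into $P$ and $Q$. This gives two polynomials in $\tau$ with admissible coefficients. Multiply both by the product of all denominators of these coefficients. We obtain polynomials $P',Q'$ in $\tau$ whose coefficients are counting functions. By Lemmas 1 and 3 they satisfy (b), and they satisfy (a) on trees.

To handle cycles, let $\mathrm{cyc}(F)=2\hom(F,C_4)-\hom(F,C_8)$. If $F$ is connected and bipartite with $n$ vertices, the first term is $8\cdot2^{n-1}$. This is also the number of homomorphisms from a spanning tree of $F$ to $C_8$. Thus $\mathrm{cyc}$ vanishes on trees. If $F$ has an edge outside the spanning tree, its ends are at odd distance at least three in that tree. Some homomorphism of the tree sends them to vertices at distance three in $C_8$, so $\mathrm{cyc}(F)\ge1$.

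Put

$$P_\tau=\hom(\cdot,K_2)\,P',\qquad Q_\tau=\hom(\cdot,K_2)\,\big(Q'+\mathrm{cyc}\cdot(P'^2+Q'^2)\big).$$

On trees these equal $2P'$ and $2Q'$. On non-bipartite graphs both vanish. On the remaining connected graphs, $P'$ and $Q'$ are integers, so $Q'+Q'^2+P'^2\ge|P'|$ gives (a). Expanding the products yields the required list of graphs, which does not depend on $\tau$. □

**Theorem 1.** *Let $(h,b)$ be $(2,\infty)$ or $(\infty,2)$. There is a fixed network $G$, with all vertices measured, and an algorithm that maps $\tau\in\mathbb N$ and a rational $\varepsilon>0$ to a training set $E$ of three examples on $G$ such that:*

*(a) if machine $\tau$ does not halt, every conjunctive feature has score at most $\varepsilon$;*

*(b) if machine $\tau$ halts, $\mathrm{opt}_{h,b}(E)=1$.*

*Proof.* Let $G$ be the disjoint union of the graphs from Lemma 4. For $v\in G_c$, put $\alpha(v)=\alpha_c(\tau)$ and $\beta(v)=\beta_c(\tau)$. With $L=2/\varepsilon$, the examples are

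$$\theta_1=\alpha+L\beta,\qquad\theta_2=\alpha-L\beta,\qquad\theta_3=-2\alpha,$$

labelled $+1,+1,-1$.

Consider a feature with at least one grounding. Let $A$ and $B$ be the averages of $\alpha$ and $\beta$ over the vertices read by a uniform grounding. Then $\mathbf EY=0$ and

$$\mathrm{Cov}(Y,\ell_i)=\tfrac43\mathbf EA,\qquad\mathrm{Var}\,\ell_i=\tfrac89,\qquad\mathrm{Var}\,Y=2\mathbf E[A^2]+\tfrac23L^2\mathbf E[B^2].$$

Unless $Y$ is constant, it follows that

$$\mathrm{score}^2=\frac{(\mathbf EA)^2}{\mathbf E[A^2]+L^2\mathbf E[B^2]/3}. \tag{4}$$

A uniform grounding is uniform and independent on the components of the feature. So a vertex $x$ in a component $C$ satisfies

$$\mathbf E\,\alpha(\sigma(x))=\frac{P_\tau(C)}{\hom(C,G)},\qquad\mathbf E\,\beta(\sigma(x))=\frac{Q_\tau(C)}{\hom(C,G)}.$$

If the machine does not halt, Lemma 4(a) gives $|\mathbf EA|\le\mathbf EB$. Then (4) is at most $3/L^2\le\varepsilon^2$.

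If the machine halts, take $T$ from Lemma 4(b) and let the feature consist of $q$ disjoint copies of $T$. Each of $A$ and $B$ is an average of $q$ independent, identically distributed bounded variables. As $q\to\infty$, their variances vanish and (4) tends to

$$\frac{P_\tau(T)^2}{P_\tau(T)^2+L^2Q_\tau(T)^2/3}\ \ge\ \frac1{1+L^2\gamma^2/3}.$$

Since $\gamma>0$ is arbitrary, the supremum is 1. □

The theorem is also a lower bound on the size of useful features. Fix a rational $0<\varepsilon<1$ and any computable function $f$. Then some training set $E$ on $G$ has optimum 1, although every conjunctive feature with at most $f(|E|)$ atoms has score at most $\varepsilon$. Here $|E|$ is the encoding length. If there were no such set, evaluating these finitely many features would decide halting.

The next theorem shows that the restrictions in Theorem 1 cannot be tightened.

**Theorem 2.** *Fix $h,b\in\{1,2,\dots,\infty\}$ and the number $m\ge2$ of examples. If $m=2$, or $h=1$, or $b=1$, or both $h$ and $b$ are finite, then $\mathrm{opt}_{h,b}(E)$ can be computed from $E$ to any prescribed precision. In every other case, no algorithm approximates it within an additive constant below $1/2$.*

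*Proof.* The algorithms are given in the Appendix. In every other case $m\geq3$, and $\mathcal F(h,b)$ contains $\mathcal F(2,\infty)$ or $\mathcal F(\infty,2)$. For $m=3$, an algorithm with error $c<1/2$ would decide halting by Theorem 1 with $\varepsilon<1-2c$.

For larger $m$, replace the third example by $m-2$ negative examples with values $-2\alpha/(m-2)$. The same calculation gives (4) with $(m-2)/m\ge1/3$ in place of $1/3$, and both conclusions of Theorem 1 persist. □

The error $1/2$ is attained by always answering $1/2$. The same boundary in depth and branching holds for the comparison of two graphs.

**Corollary 1.** *Given finite simple graphs $G,G'$, the question whether $\hom(T,G)\le\hom(T,G')$ for all $T\in\mathcal T(h,b)$ is decidable if and only if $h=1$, or $b=1$, or both $h$ and $b$ are finite.*

*Proof.* Collecting the positive and negative coefficients in Lemma 4 writes $P_\tau-Q_\tau$ as $\hom(\cdot,G)-\hom(\cdot,G')$. The inequality then holds on the class exactly when machine $\tau$ does not halt. In the listed cases, the differences form finitely many exponential sequences, and the sign test in the Appendix applies. □

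## 5 A Single Connected Feature

The good features in Theorem 1 have many components, which average out a large variance. In this section we show that undecidability does not depend on this averaging. The network will now depend on the machine, and only some of its vertices will be measured.

**Theorem 3.** *There is an algorithm that maps $\tau\in\mathbb N$ and a rational $\varepsilon>0$ to a network and two examples with values in $\{-1,0,1\}$. Among features that consist of one rooted tree and read only its root:*

*(a) if machine $\tau$ does not halt, all have score at most $\varepsilon$;*

*(b) if machine $\tau$ halts, those of depth at most three have scores with supremum 1.*

*Proof.* Substitute (2) into $P-Q$ and clear denominators by a positive power of $\prod_{t\le M}W_{2t}$. The result is a homogeneous integer polynomial $\Psi$ in $W_1,\dots,W_{2M}$, of some degree $\nu\ge1$. Lemma 1 and the analysis of (2) give two facts. If the machine does not halt, then $\Psi(J)\le0$ for every finite multiset $J$ of non-negative integers. If it halts, then $\Psi(J)>0$ for $J=\{j-\log_2u:u\in U\}$ with $j$ large.

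List the monomials with multiplicity to write

$$\Psi=\Psi_+-\Psi_-,\qquad\Psi_\pm(J)=\sum_{u\in I_\pm}\prod_{j\in J}w_u(j),\qquad w_u(j)=1+\sum_{a\in\Lambda_u}a^j.$$

Here $\Lambda_u$ is a multiset of $2^\nu-1$ numbers from $\{1/2,1/4,\dots\}$. For the empty $J$ we have $y_2=0$, hence $\Psi=0$ and $|I_+|=|I_-|$. Add equally many copies of $W_1^\nu$ to both sides, so that $D=|I_+|=|I_-|$ is a power of two, $D\ge2^{\nu+1}$, and every $Da$ is an integer.

*The network.* For each sign, build a tree $G_\pm$ with a root $r_\pm$ whose children are the elements of $I_\pm$. Give each such child $u$ one child $u^*$ of degree $D$, and two children of degree $Da$ for every $a\in\Lambda_u$. These degrees are reached by attaching new leaves. Both trees have maximum degree $D$.

In $G_-$ only, make each of the $D-1$ leaves at every $u^*$ a vertex of its own new clique of order $2D^2+1$. This changes no degree within distance two of $r_-$.

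*Comparing the roots.* For a rooted tree $S$ with $|S|$ vertices, put $f_S(v)=\sum_{v'\sim v}n_S(v')$. Then $n_T(v)=\prod_Sf_S(v)$, where $S$ ranges over the subtrees at the children of the root of $T$.

If $S$ consists of a root and $j\ge0$ children, then for all $u\in I_+\cup I_-$,

$$f_S(u)=\sum_{v\sim u}(\deg v)^j=2D^jw_u(j). \tag{5}$$

If $S$ has depth at least two, then

$$f_S(u)\le D^{|S|}\quad(u\in I_+),\qquad f_S(u)\ge D^{|S|}\quad(u\in I_-). \tag{6}$$

The first bound follows from the maximum degree of $G_+$. For the second, use $f_S(u)\ge n_S(u^*)=\prod_{S'}f_{S'}(u^*)$, with $S'$ ranging over the child subtrees of $S$. A factor with $|S'|=1$ equals $D$. A factor with $|S'|\ge2$ is at least $(D-1)(2D^2)^{|S'|-1}\ge D^{|S'|+1}$, because $S'$ can be mapped into the cliques. At least one factor is of the second kind, which proves (6).

Now let $T$ be any rooted tree. Let $J$ list the numbers $j$ of those child subtrees to which (5) applies. Multiplying (5) and (6) and summing over $u$ gives a constant $c_T>0$ such that

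$$f_T(r_+)\le c_T\Psi_+(J),\qquad f_T(r_-)\ge c_T\Psi_-(J).$$

Both are equalities if $T$ has depth at most two.

If the machine does not halt, then $f_T(r_+)\le f_T(r_-)$ for every $T$. Taking products gives $n_T(r_+)\le n_T(r_-)$ for every $T$. If it halts, some $T$ of depth two has $f_T(r_+)>f_T(r_-)$. Join a new root to $q$ copies of $T$. The resulting tree $T_q$ has depth three, and $n_{T_q}(r_+)/n_{T_q}(r_-)\to\infty$ as $q\to\infty$.

*The examples.* Take $G_+$ and $L\ge\varepsilon^{-2}$ disjoint copies of $G_-$, and measure only their roots. The positive example has value 1 at $r_+$ and 0 at the other roots. The negative example is its negation. The squared score of a tree $T$ equals the probability that its root is sent to $r_+$, namely

$$\frac{n_T(r_+)}{n_T(r_+)+L\,n_T(r_-)}.$$

This is at most $\varepsilon^2$ in case (a), and it tends to 1 along $T_q$ in case (b). □

## 6 Conclusions and Future Work

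Tree-like features make parameter estimation in Gaussian logic tractable, but they do not make the best correlation with the label computable. For forests reading their roots on a shared network, we have determined exactly which bounds on depth, branching and number of examples do so. The networks in our reductions are very large and artificial, so the results limit worst-case guarantees and do not contradict the experiments of [9].

Two cases remain open. We do not know whether Theorem 3 holds at depth two. The algorithm for $b=1$ does not cover paths that read their inner vertices, since those lead to exponential sums in two variables.

## Appendix

This appendix contains the proofs of Lemmas 1 and 2 and the algorithms for Theorem 2.

### Proof of Lemma 1

By the theorem of Davis, Putnam, Robinson and Matiyasevich [11], there is an integer polynomial $p(\tau,\xi_1,\dots,\xi_k)$ such that machine $\tau$ halts if and only if $p(\tau,\nu)=0$ for some $\nu\in\mathbb N^k$. Let $D\ge1$ be its total degree. All constants below depend only on $p$.

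Let $\mathcal N=\{0,\frac12,1,2,\dots,2^k\}$, $M=2k+6$, and

$$\omega(u)=\prod_{a\in\mathcal N}(u-a)^2.$$

For $1\le i\le k$, Hermite interpolation gives a rational polynomial $L_i$ of degree less than $M$ that equals 1 at $2^i$, equals 0 at the other points of $\mathcal N$, and has derivative 0 on $\mathcal N$. Let $\chi_i$ be the indicator of $[2^i-\frac14,2^i+\frac14]$. There is a constant $C_0$ with

$$|L_i(u)-\chi_i(u)|\le C_0\,\omega(u)\qquad(u\in\mathbb R). \tag{7}$$

Indeed, near each point of $\mathcal N$ the left side vanishes to order at least two and $\omega$ to order exactly two. For large $|u|$ the bound follows from the degrees. On the rest of the line the left side is bounded and $\omega$ is bounded away from zero.

Suppose $y_2\ne0$, and put

$$s=y_1/y_2,\qquad m_t=s^ty_t,\qquad B=1+\tau+\sum_tm_t^2.$$

Then $1$, $\tau$ and all $|m_t|$ are at most $B$. For a polynomial $f(u)=\sum_{t=1}^Mf_tu^t$, write $[f]=\sum_tf_tm_t$. This applies to $\omega$ and the $L_i$, since they vanish at 0. With a large integer $K$ to be chosen, define

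$$\xi_i=[L_i],\qquad\rho=\sqrt{[\omega]^2+\delta^2},\qquad\Phi=4p(\tau,\xi)^2+KB^{2D}\rho^2.$$

The function $\Phi$ is a rational polynomial in $\tau,\delta,y$ and $1/y_2$. Choose positive integers $c,n$ such that $P=c\,y_2^{2n}$ and $Q=P\Phi$ are integer polynomials divisible by $y_2$. Both are non-negative, and both vanish if $y_2=0$.

*(a)* It suffices to show that the machine halts if $y_2\neq0$, $\Phi<1$ and $(\delta,y)$ tracks a multiset $X$. For $f\in\{\omega,L_1,\dots,L_k\}$, tracking gives

$$\Big|[f]-\sum_{x\in X}f(sx)\Big|\le|\delta|\sum_t|f_t||m_t|\le C_1|\delta|B.$$

Put $\nu_i=\sum_{x\in X}\chi_i(sx)\in\mathbb N$. Summing (7) over the points $sx$, we get

$$|\xi_i-\nu_i|\le C_1|\delta|B+C_0\big(|[\omega]|+C_1|\delta|B\big)\le C_2B\rho.$$

From $\Phi<1$ we have $|p(\tau,\xi)|<1/2$ and $B^D\rho<K^{-1/2}$. If $K\ge C_2^2$, then $|\xi_i-\nu_i|\le1$. So $\tau$ and all coordinates on the segment from $\xi$ to $\nu$ are $O(B)$, and the gradient of $p$ there is $O(B^{D-1})$. The mean value theorem gives

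$$|p(\tau,\xi)-p(\tau,\nu)|\le C_3B^D\rho<C_3K^{-1/2},$$

with $C_3$ independent of $K$. Fix $K\ge\max(C_2^2,4C_3^2)$. The integer $p(\tau,\nu)$ then has absolute value below 1. It is therefore zero, and the machine halts.

*(b)* Let $p(\tau,\nu)=0$ with $\nu\in\mathbb N^k$. Let $U$ contain:

- $\nu_i$ copies of $2^i$, for $1\le i\le k$;
- $4\sum_i\nu_i(4^i-2^i)$ copies of $1/2$;
- three or four copies of 1, so that $|U|$ is odd.

The number of halves is chosen so that $S_1(U)=S_2(U)$. If $(\delta,y)$ tracks $xU$ with $x>0$, then $y_t\ne0$ and $|x^tS_t(U)/y_t-1|\le|\delta|$. As $\delta\to0$, it follows that $sx\to1$ and $m_t\to S_t(U)$, uniformly over all such $x$ and $y$. Thus $B$ stays bounded, and

$$\xi_i\to\sum_{u\in U}L_i(u)=\nu_i,\qquad[\omega]\to\sum_{u\in U}\omega(u)=0.$$

Hence $P>0$ and $Q/P=\Phi\to0$. □

### Proof of Lemma 2

Split each index $s$ into one state for every term $c\,a^d$ of $w_s$. Give this state the weight $c$, and move one factor $a$ to every incident edge. The function takes the form

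$$Z(T)=\sum_\sigma\prod_vc_{\sigma(v)}\prod_{uv}K'_{\sigma(u)\sigma(v)},$$

with positive rational weights and symmetric $K'$.

For a positive integer $r$, a tree has $2r^{|V(T)|}$ homomorphisms to the complete bipartite graph $K_{r,r}$. So $r^{|V(T)|}$ and $r^{|E(T)|}$ are positive admissible functions. After rescaling, we may therefore assume that all $c_i$ and $K'_{ij}$ are integers.

Take $n\ge\max K'_{ij}$. Form a bipartite graph $G$ in which each side consists of the triples $(i,l,x)$ with $i$ a state, $1\le l\le c_i$ and $0\le x<n$. Join $(i,l,x)$ to $(j,l',x')$ on the other side when $(x+x')\bmod n<K'_{ij}$. There are $2nc_i$ vertices in state $i$, and each has $c_jK'_{ij}$ neighbours in state $j$. Mapping a tree outwards from a root gives $\hom(T,G)=2nZ(T)$. Since $G$ has no isolated vertices, $Z$ is admissible. □

### Computing the Optimum

We first describe the optimum geometrically. To *centre* a vector in $\mathbb R^m$ is to subtract the mean of its coordinates. Let $\ell$ be the centred label vector, scaled to unit length. For $T\in\mathcal T(h,b)$, let $z(T)$ be obtained by centring

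$$\Big(\sum_{v\text{ measured}}\theta_i(v)\,n_T(v)\Big)_{i\le m}.$$

Let $\mathcal K$ be the closed convex cone generated by these vectors, and let $\mathcal K^\circ=\{w:\langle w,z\rangle\le0\text{ for all }z\in\mathcal K\}$ be its polar.

**Observation 1.** $\mathrm{opt}_{h,b}(E)=\max\{\mathrm{dist}(\ell,\mathcal K^\circ),\ \mathrm{dist}(-\ell,\mathcal K^\circ)\}$.

*Proof.* Consider a feature with components $T_1,\dots,T_q$, and let $Z_l>0$ be the number of groundings of $T_l$. The centred vector of conditional means $\mathbf E[Y\mid i]$ is $z=\frac1q\sum_lz(T_l)/Z_l$. The covariance of $Y$ with the label depends only on $z$. The variance of $Y$ is $\|z\|^2/m$ plus the average variance within an example.

So the score is 0 if $z=0$, and otherwise it is at most $|\langle z,\ell\rangle|/\|z\|$. Many disjoint copies of the feature approach this bound, since they preserve $z$ and make the variance within an example tend to zero. The positive multiples of such vectors $z$ are dense in $\mathcal K$. Hence the optimum is $\max\{|\langle z,\ell\rangle|:z\in\mathcal K,\ \|z\|\le1\}$.

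Finally, every vector $w$ is the orthogonal sum of its projections on $\mathcal K$ and $\mathcal K^\circ$ (Moreau's decomposition). This gives $\max\{\langle z,w\rangle:z\in\mathcal K,\ \|z\|\le1\}=\mathrm{dist}(w,\mathcal K^\circ)$, which we apply to $w=\pm\ell$. □

*Two examples.* If $m=2$, every $z(T)$ is a multiple of $\ell$. The optimum is 1 if some $z(T)$ is non-zero, and 0 otherwise. It suffices to compute the span of the vectors $n_T$.

Let $A$ be the adjacency matrix of the network and let $V_0$ be spanned by the all-ones vector $\mathbf 1$. Let $V_{i+1}$ be spanned by the pointwise products of at most $b$ vectors from $AV_i$, including the empty product. By multilinearity, $V_i$ is the required span at depth $i$. The spaces $V_i$ increase, and remain constant once two consecutive ones agree. The same is true as the permitted number of factors increases. Linear algebra therefore computes the span also when $h$ or $b$ is infinite.

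*The remaining cases.* Call a sequence of vectors *exponential* if it has the form $z_n=\sum_j\lambda_j^nu_j$, $n\ge0$, where the sum is finite, the $\lambda_j$ are distinct positive algebraic numbers, and the $u_j$ have real algebraic coordinates.

A star with $n$ leaves has $n_T(v)=(\deg v)^n$. A path with $n$ edges, rooted at an end, has $n_T=A^n\mathbf 1$. Since $A$ is symmetric, the odd lengths and the positive even lengths each give an exponential sequence. A single tree gives a constant sequence. So if $h=1$, or $b=1$, or both are finite, the generators of $\mathcal K$ form finitely many computable exponential sequences.

The usual dominant-root argument gives a *sign test*: it is decidable whether a scalar exponential sequence is always non-positive. Either all its coefficients vanish, or its leading non-zero term determines the sign from a computable index on, and the earlier values can be checked. In particular, membership of an algebraic vector in $\mathcal K^\circ$ is decidable.

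**Observation 2.** *Let $V\subseteq\mathbb R^m$ be spanned by algebraic vectors, and let $\mathcal K$ be the closed convex cone generated by finitely many exponential sequences with all $u_j\in V$. Then the algebraic vectors of $\mathcal K^\circ\cap V$ are dense in $\mathcal K^\circ\cap V$.*

*Proof.* We use induction on $\dim V$. The claim is clear if all generators vanish. Otherwise let $\mathcal S\subseteq\mathcal K$ be the closure of the set of non-zero generators scaled to unit length. Each non-zero sequence converges in direction to its leading non-zero $u_j$. So $\mathcal S$ is compact and consists of algebraic vectors.

If $0$ is outside the convex hull of $\mathcal S$, some $w\in V$ has $\langle w,z\rangle\le-1$ on $\mathcal S$. The convex set $\mathcal K^\circ\cap V$ then has non-empty interior in $V$, and the claim follows.

Otherwise some $z\in\mathcal S$ has $-z\in\mathcal K$, so $\mathcal K^\circ\subseteq z^\perp$. Project the generators orthogonally on $V\cap z^\perp$. The projected sequences are exponential, and their polar within this smaller space is $\mathcal K^\circ\cap V$. The induction hypothesis applies. □

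The algorithm runs two enumerations in parallel. The first evaluates the features of $\mathcal F(h,b)$, which gives lower bounds converging to the optimum. The second lists pairs of algebraic vectors $w,w'\in\mathcal K^\circ$ and records $\max(\|\ell-w\|,\|-\ell-w'\|)$. By Observations 1 and 2, these are upper bounds whose infimum is the optimum. The algorithm stops when the best two bounds differ by less than the prescribed precision. This completes the proof of Theorem 2. □

## References

1. J. Acevedo, G. Blekherman, S. Debus, and C. Riener. The wonderful geometry of the Vandermonde map. arXiv:2303.09512.
2. G. Blekherman, A. Raymond, and F. Wei. Undecidability of polynomial inequalities in weighted graph homomorphism densities. *Forum of Mathematics, Sigma*, 2024. arXiv:2207.12378.
3. J. Böker, Y. Chen, M. Grohe, and G. Rattan. The complexity of homomorphism indistinguishability. In *MFCS*, 2019.
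4. A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. In *FOCS*, 1989.
5. H. Dell, M. Grohe, and G. Rattan. Lovász meets Weisfeiler and Leman. In *ICALP*, 2018.
6. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64(4):330–342, 2010.
7. H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society*, 24:547–565, 2011.
8. Y. E. Ioannidis and R. Ramakrishnan. Containment of conjunctive queries: beyond relations as sets. *ACM Transactions on Database Systems*, 20(3):288–324, 1995.
9. O. Kuželka, A. Szabóová, M. Holec, and F. Železný. Gaussian logic for predictive classification. In *ECML PKDD*, 2011.
10. M. Lichter and H. Vinall-Smeeth. An almost-tight size lower bound for bounded treewidth homomorphism-distinguishability. arXiv:2611.03579, 2026.
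11. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
12. A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
13. Undecidability of bag query containment and unconditional linear information inequalities. Preprint, arXiv:2612.24918, 2026.
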